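# The worst-case level of rotation invariant randomization tests in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign-flip test for a mean vector is exact for symmetric observations. Without symmetry, its level has been studied one statistic at a time. We bound the level for all rotation invariant statistics at once, in a linear model with arbitrary loading matrices and independent innovations that have twelve moments and satisfy smoothness conditions. With a common covariance matrix $\Sigma$, the level exceeds $\alpha$ by at most $Cn\lambda$ for every sample size $n$ and dimension $p$, where $\lambda=\lambda_{\max}(\Sigma)/\sqrt{\mathrm{tr}\Sigma^2}$. For iid data, bounded $n\lambda$, and statistics computed from the inner products of distinct observations, the worst level is $\Phi(\Phi^{-1}(\alpha)+n\beta/\sqrt{12})+o(1)$, where $\beta$ is the skewness of $X_1^TX_2$. For a fixed skewed innovation law and well-conditioned square loadings, all invariant sign-flip tests are therefore asymptotically valid if and only if $p/n^2\to\infty$. The finite sample bound extends to two sample permutation tests when the populations share the covariance matrix and the variance of the squared distance to the mean.

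*Keywords:* Randomization test, High dimension, Symmetry assumption, Gram matrix, Multivariate skewness

## 1. Introduction

Suppose $X_1,\dots,X_n$ are independent random vectors in $\mathbb R^p$ with common mean $\mu$, and consider
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0.\tag{1}$$
Many statistics for (1) are unchanged by orthogonal transformations of $\mathbb R^p$. Examples are those of Bai and Saranadasa (1996) and Chen and Qin (2010), the spatial sign statistic of Wang et al. (2015), ridge versions of Hotelling's $T^2$, and statistics built from Euclidean distances. All are functions of the Gram matrix $G=(X_i^TX_j)$. Any of them can be calibrated by flipping the signs of the observations, and the resulting test is exact if each $X_i$ is symmetric under $H_0$.

Romano (1990) studied what happens without symmetry in fixed dimension. Wang and Xu, in the manuscript from which this work starts, treated the Chen–Qin statistic in high dimension. They proved that its sign-flip test is asymptotically exact in a linear model when
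$$\lambda=\lambda_{\max}(\Sigma)/\sqrt{\mathrm{tr}\Sigma^2}\tag{2}$$
tends to zero, and gave an algorithm that uses only the inner products $X_i^TX_j$, $j<i$. They left open the robustness of the test in finite samples and the two sample permutation test.

Later work includes an approximate randomization test for the Behrens–Fisher problem under arbitrary covariances (Wang and Xu, 2022) and error bounds based on Gaussian approximation (Kashlak, 2022; Andreella and Finos, 2026). These results rest on the distribution of a given statistic. The approximate symmetry theory of Canay et al. (2017) covers general statistics, but for a fixed finite group.

The closest result that applies to a whole class of statistics comes from random matrix theory. Bubeck and Ganguly (2018) showed that, for iid log-concave coordinates and $p/(n^3\log^2p)\to\infty$, the off-diagonal part of $G$ is close in total variation to a symmetric matrix with independent normal entries. That matrix is sign invariant, so their theorem implies the validity of every sign-flip test based on these entries. For Gaussian data see Jiang and Li (2015), Bubeck et al. (2016) and Brennan et al. (2022). This route stops at $p\asymp n^3$, below which the normal approximation is false.

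We show that $G$ becomes sign invariant much earlier than it becomes normal. For a linear model with independent, smooth innovations having twelve moments, we prove three results.

* Every rotation invariant sign-flip test has level at most $\alpha+Cn\lambda$. The loading matrices are arbitrary and, with a suitable definition of $\lambda$, may differ between observations.
* For iid data with $n\lambda$ bounded, the worst level among tests based on the off-diagonal part of $G$ is $\Phi(\Phi^{-1}(\alpha)+n\beta/\sqrt{12})+o(1)$. A single skewness coefficient $\beta$ thus determines the worst effect of asymmetry.
* The first bound also holds for two sample permutation tests, provided the covariance matrices agree and, if the diagonal of $G$ is used, so do the variances of $|X_i-\mu|^2$.

The main idea is that the errors caused by flipping single observations add in squares. It is therefore enough to study one row of $G$.

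Section 2 defines the tests, Section 3 states the results, and Section 4 gives examples. Section 5 concludes, and the proofs are in the Appendix.

## 2. Randomization Test

Let $\epsilon_1,\dots,\epsilon_n$ be independent Rademacher variables, independent of the data. The randomization p-value of a statistic $T$ is
$$\Pr\{T(\epsilon_1X_1,\dots,\epsilon_nX_n)\ge T(X_1,\dots,X_n)\mid X_1,\dots,X_n\}.\tag{3}$$
The test $\phi$ that rejects when (3) is at most $\alpha$ satisfies
$$\mathrm E\,\phi(\epsilon_1x_1,\dots,\epsilon_nx_n)\le\alpha\quad\text{for all fixed }x_1,\dots,x_n.\tag{4}$$
So do its Monte Carlo version and the version that randomizes on the boundary, if $\phi$ denotes the conditional probability of rejection (Lehmann and Romano, 2005, Chapter 15). We call any measurable $\phi$ with values in $[0,1]$ that satisfies (4) a *sign-flip test*.

Let $G^-$ be the off-diagonal part of $G$. For a given null distribution of the data, define
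$$\alpha_{\rm full}=\sup\{\mathrm E\phi:\ \phi\text{ is a sign-flip test and a function of }G\},$$
and define $\alpha_{\rm off}$ in the same way with $G^-$. The first class consists of all rotation invariant sign-flip tests. The second consists of those computable from the inner products stored in Wang and Xu's algorithm. Clearly $\alpha\le\alpha_{\rm off}\le\alpha_{\rm full}$, with equality for symmetric data.

## 3. Asymptotic properties

We use the model of Bai and Saranadasa (1996), with independent innovations and possibly unequal loadings:
$$X_i=\mu+\Gamma_iZ_i,\qquad\Sigma_i=\Gamma_i\Gamma_i^T,\qquad i=1,\dots,n.\tag{5}$$
Here $n\ge2$ and $\Gamma_i$ is $p\times m$. All coordinates of $Z_1,\dots,Z_n$ are independent with mean 0 and variance 1, and their laws may differ. For a constant $K\ge1$, each coordinate $z$ satisfies
$$\mathrm Ez^{12}\le K,\qquad\Pr(z\in dy)\ge K^{-1}dy\ \text{ on some interval of length }K^{-1}.\tag{6}$$
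For tests that use the diagonal of $G$, we also assume that each $z$ has a density $r$ and that there are functions $\tau_1,\tau_2$ with
$$\tau_1(y)r(y)=\int_y^\infty ur(u)\,du,\quad\tau_2(y)r(y)=\int_y^\infty(u^2-1)r(u)\,du,\quad\mathrm E\{\tau_1^4(z)+\tau_2^4(z)\}\le K.\tag{7}$$
Standardized log-concave laws satisfy (6) and (7) with a universal $K$; for (7), their monotone hazard rates give $|\tau_s(y)|\le C(1+y^2)$. This includes the Gamma innovations in Wang and Xu's simulations.

Assume $\mathrm{tr}(\Sigma_i\Sigma_j)>0$ for all $i,j$, and put
$$\lambda^2=\max_{i,j}\frac{\lambda_{\max}(\Sigma_i\Sigma_j)}{\mathrm{tr}(\Sigma_i\Sigma_j)}.\tag{8}$$
This reduces to (2) when all $\Sigma_i=\Sigma$. Throughout, $c$ and $C$ are positive constants that depend only on $K$.

**Theorem 1.** *Suppose (5) and (6) hold with $\mu=0$. For every fixed choice of signs, the total variation distance between the laws of $G^-$ and $(\epsilon_i\epsilon_jG_{ij})_{i\ne j}$ is at most $Cn\lambda$. Consequently*
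$$\alpha_{\rm off}\le\alpha+Cn\lambda.$$
*If (7) also holds, the same statements are true for $G$ and $\alpha_{\rm full}$.*

**Remark 1.** The quantity (8) is unchanged when each $\Gamma_i$ is multiplied by its own nonzero scalar. By conditioning, Theorem 1 therefore holds for $R_i\Gamma_iZ_i$, where the $R_i$ are arbitrary nonzero random scales independent of the innovations. Such observations need not have any moments.

The bound is of constant order when $n\lambda\asymp1$, and in this regime $\alpha_{\rm off}$ can be found exactly. For iid observations define
$$\beta=\frac{\mathrm E(X_1^TX_2)^3}{(\mathrm{tr}\Sigma^2)^{3/2}},\qquad T^*=\sum_{j<i}\big\{(X_i^TX_j)^3-3\,\mathrm{tr}(\Sigma^2)X_i^TX_j\big\}.\tag{9}$$
The numerator of $\beta$ is the skewness of Mardia (1970), computed without whitening. Under $H_0$ we have $0\le\beta\le C\lambda$. Let $\Phi$ be the standard normal distribution function.

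**Theorem 2.** *Suppose (5) and (6) hold with $\mu=0$, $\Gamma_i=\Gamma$ and identically distributed $Z_i$. Let $n\to\infty$ with $K$ and $\alpha\in(0,1)$ fixed; everything else may depend on $n$. If $n\lambda$ is bounded, or if $\beta/\lambda$ is bounded away from zero, then*
$$\alpha_{\rm off}=\Phi\Big(\Phi^{-1}(\alpha)+\frac{n\beta}{\sqrt{12}}\Big)+o(1).\tag{10}$$
*The test based on the p-value (3) of $T^*$ attains the right side of (10).*

**Corollary 1.** *Suppose $\mu=0$, $\Gamma_i=\Gamma$ is square, and $\lambda_{\max}(\Sigma)\le K\lambda_{\min}(\Sigma)$. Let all innovations have one fixed law that satisfies (6) and (7) and has third moment $\gamma\ne0$. Then, as $n\to\infty$, (10) holds for every sequence $p=p_n$, and*
$$\alpha_{\rm full}\to\alpha\iff\alpha_{\rm off}\to\alpha\iff p/n^2\to\infty.$$
*If $p/n^2\to0$, both worst levels tend to 1.*

We turn to the two sample problem. Under its null hypothesis, the pooled sample follows (5) with an unknown common $\mu$. A *permutation test* is a test whose average over all permutations of the observations is at most $\alpha$. The two populations may have different loadings and different innovation laws.

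**Theorem 3.** *Suppose (5) and (6) hold and all $\Sigma_i=\Sigma$. Let $\phi$ be a translation invariant permutation test. Then $\mathrm E\phi\le\alpha+Cn\lambda$ in each of the following cases:*

*(a) $\phi$ is a function of $G^-$;*

*(b) $\phi$ is a function of $G$, (7) holds, and $\mathrm{Var}|X_i-\mu|^2$ does not depend on $i$.*

Case (a) includes the two sample Chen–Qin statistic. Case (b) includes every statistic based on Euclidean interpoint distances.

## 4. Examples

Take $\Gamma=I_p$ and iid innovations with third moment $\gamma$. Then $\beta=\gamma^2/\sqrt p$, and the leading term of (10) is
$$\Phi\big(\Phi^{-1}(\alpha)+\gamma^2n/\sqrt{12p}\big).$$
For $\alpha=0.05$ and standardized Gamma(4,1) innovations, so that $\gamma=1$, its values are as follows. These are evaluations of the formula, not simulation results.

| $n$ | $p$ | Worst level |
|---|---|---|
| 100 | 600 | 0.32 |
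| 100 | 10000 | 0.088 |
| 20 | 10000 | 0.056 |

Theorem 1 needs some smoothness. Let $\sqrt2z$ equal $-1$ or $2$ with probabilities $2/3$ and $1/3$, and let $p$ not be divisible by 3. Then $2G_{ij}\equiv p\pmod3$ for all $i\ne j$, and only the two constant sign vectors preserve these congruences. The number of congruences satisfied has p-value $2^{1-n}$, however large $p$ is.

Rotation invariance cannot be dropped either. If $\gamma>0$ and $p/n\to\infty$, then with probability tending to one $\sum_kX_{ik}^3>0$ for every $i$. In that event the statistic $\sum_{i,k}X_{ik}^3$ has p-value $2^{-n}$.

## 5. Concluding Remarks

Under (5)–(7), once $n\lambda$ is small, any rotation invariant statistic can be calibrated by sign flips without deriving its null distribution. For skewed, well-conditioned data this guarantee holds exactly when $p/n^2\to\infty$. Particular statistics, such as that of Chen and Qin, remain valid in much lower dimension.

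Two questions are not settled here. When $n\lambda\asymp1$, formula (10) gives only a lower bound for $\alpha_{\rm full}$. When $n\lambda\to\infty$ and $\beta=o(\lambda)$, as can happen for unskewed innovations or spiked covariances, our results do not determine the worst level.

## 6. Appendix

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, $\|\cdot\|_s$ for the $L^s$ norm, and $\circ$ for the entrywise product.

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates total variation and decreases under measurable maps, and its square is jointly convex. The function $f=(dP-dQ)/(dP+dQ)$ satisfies $|f|\le1$ and
$$H^2(P,Q)\le\mathrm E_Pf-\mathrm E_Qf=\mathrm E_Pf^2+\mathrm E_Qf^2\le2H^2(P,Q).\tag{11}$$
For bounded $u$, the triangle inequality gives
$$\|u\|_{L^2(P)}\le\|u\|_{L^2(Q)}+H(P,Q)\sup|u|.\tag{12}$$

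**An inequality for commuting involutions.** The following is the Poincaré inequality on the discrete cube, together with the form due to Enflo (1969), applied to square roots of densities.

**Proposition 1.** *Let $\pi_1,\dots,\pi_d$ be commuting measurable involutions, and let $\bar P$ be the average of a probability measure $P$ over the group they generate. For $u\in L^2(\bar P)$, put $u^\pi=u(\pi\,\cdot)$ and let $\bar u$ be the group average of $u$. Then*
$$\|u-\bar u\|_2^2\le\frac14\sum_i\|u-u^{\pi_i}\|_2^2.\tag{13}$$
*Consequently, for every $\pi$ in the group,*
$$H^2(P,\pi P)\le\sum_iH^2(P,\pi_iP).\tag{14}$$

*Proof.* The maps $u\mapsto u^{\pi_i}$ are commuting self-adjoint isometries with eigenvalues $\pm1$. On each joint eigenspace other than the invariant one, some eigenvalue is $-1$. This proves (13). For (14), take $u=\sqrt{dP/d\bar P}$ and use $\|u-u^\pi\|_2\le2\|u-\bar u\|_2$. □

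**One observation given the others.** Let $\mu=0$. Fix one observation, with loading $\Gamma$ and innovation vector $x$, and number the others $1,\dots,N$, where $N=n-1$. Put
$$A=\frac{\Gamma^T\Gamma}{|\Gamma^T\Gamma|},\qquad b_j=\frac{\Gamma^T\Gamma_jZ_j}{|\Gamma^T\Gamma_j|},\qquad q=x^TAx-\mathrm{tr}A.$$
Let $B$ be the $N\times m$ matrix with rows $b_j^T$ and columns $B_k$. Up to nonrandom scaling and centering, the row of $G$ that belongs to the fixed observation is $(Bx,q)$.

In the lemmas we assume $N\lambda\le K$ and put $\delta=\sqrt N\lambda$. Let $\Omega_j=\mathrm{Var}(b_j)$ and $a_{jk}^2=(\Omega_j)_{kk}$. By (8),
$$\mathrm{tr}\,\Omega_j=1,\qquad a_{jk}^2\le\|\Omega_j\|\le\lambda^2,\qquad|\Omega_j|\le\lambda,\qquad\|A\|\le\lambda.\tag{15}$$
Let $\gamma_k=\mathrm Ex_k^3$, and let $g$ be an independent standard normal vector in $\mathbb R^m$. For a set $J$ of columns, $B_J$ denotes the corresponding submatrix. Define
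$$\Theta_J=\sum_{k\in J}\gamma_kB_k^{\otimes3},\quad w_j(J)=\sum_{k\in J}a_{jk}^2,\quad s_r=\sum_k|B_k|^r,\quad\Delta=\sum_{k,k'}(B_k^TB_{k'})^4.$$
We write $\Theta$ when $J$ contains all columns.

We use three standard moment bounds.

1. For independent centered $\xi_k$ and $2\le s\le12$, we have $\|\sum\xi_k\|_s^2\le C\sum\|\xi_k\|_s^2$. By iteration, a multilinear form in distinct $Z_j$ has $L^{12}$ norm at most $C$ times its $L^2$ norm.
2. $\|Z_j^TMZ_j-\mathrm{tr}M\|_4\le C|M|$ for any matrix $M$ (Whittle, 1960).
3. For a polynomial $u$ of degree at most three,
$$\mathrm{Var}\,u(z)\le C\sum_{s=1}^3\mathrm E\,u^{(s)}(z)^2.\tag{16}$$
This holds because the numbers $\mathrm Eu^{(s)}(z)$ determine the nonconstant coefficients through a triangular system.

**Lemma 1.** *Fix $J$.*

*(a) The entry $(\Theta_J)_{ijl}$ has $L^4$ norm at most $C\lambda$ if $i=j=l$, and at most $C\lambda^2$ otherwise. Moreover, $\mathrm E|\Theta_J|^4+\mathrm E\Delta+\mathrm Es_6^2\le C\delta^4$.*

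*(b) Write $B_JB_J^T=\mathrm{diag}\{w_j(J)\}+\Lambda+O$, where $\Lambda$ is diagonal and $O$ has zero diagonal. Then $\mathrm E|\Lambda|^4+\mathrm E\|O\|^6\le C\delta^4$.*

*Proof.* (a) If $i=j=l$, the norm is at most $C\sum_ka_{ik}^3\le C\lambda$. If $i=j\ne l$, conditioning on $Z_i$ bounds it by $C\lambda(\sum_k\|b_{ik}\|_8^4)^{1/2}\le C\lambda^2$. For distinct indices, the entry is a trilinear form with second moment
$$\sum_{k,k'\in J}\gamma_k\gamma_{k'}(\Omega_i\circ\Omega_j\circ\Omega_l)_{kk'}\le C\lambda^2|\Omega_j||\Omega_l|\le C\lambda^4.$$
Hence $\||\Theta_J|^2\|_2\le C(N\lambda^2+N^3\lambda^4)\le C\delta^2$.

Since $B_k^TB_{k'}$ is a sum of $N$ independent terms,
$$\mathrm E(B_k^TB_{k'})^4\le CN^3\sum_j(\Omega_j)_{kk'}^4+CN\sum_ja_{jk}^4a_{jk'}^4.$$
Thus $\mathrm E\Delta\le C(N^4\lambda^6+N^2\lambda^4)\le C\delta^4$. Finally, $s_6\le N^2\sum_{j,k}b_{jk}^6$ gives $\|s_6\|_2\le CN^3\lambda^4\le C\delta^2$.

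(b) We have $\|\Lambda_{jj}\|_4+\|O_{ij}\|_6\le C\lambda$, which gives the bound for $\Lambda$. Let $\Pi$ be the coordinate projection onto $J$, and expand $\mathrm E\,\mathrm{tr}O^6$ over closed walks.

* A walk with at most four distinct indices contributes at most $C\lambda^6$.
* A walk with five distinct indices has an index $j$, visited once, whose neighbours $i,l$ differ. Integrating out $Z_j$ turns $O_{ij}O_{jl}$ into $b_i^T\Pi\Omega_j\Pi b_l$, whose $L^6$ norm is at most $C\lambda^3$. The walk contributes at most $C\lambda^7$.
* A walk with six distinct indices contributes the trace of a product of six matrices $\Pi\Omega_j\Pi$, which is at most $\lambda^{10}$.

The total is at most $C(N^4\lambda^6+N^5\lambda^7+N^6\lambda^{10})\le C\delta^4$. □

**Smooth components.** We use the classical splitting of a law into a smooth part and a remainder; see Bally and Caramellino (2016). Fix a smooth density $\rho$ with finite Fisher information, supported in an interval of length $K^{-1}$. By (6), we can attach labels $L_k\in\{0,\dots,9\}$ so that the pairs $(x_k,L_k)$ are independent and, for each $l\ge1$:

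* $\Pr(L_k=l)=c_0$, where $c_0>0$ depends only on $K$;
* given $L_k=l$, the density of $x_k$ is a translate $\rho_k$ of $\rho$.

Suppose $\delta$ is below a small constant. There is then a partition $J_1,J_2,J_3$ of the columns with $w_j(J_r)\ge1/4$ for all $j,r$. Indeed, by Chebyshev's inequality a uniformly random partition fails with probability at most $CN\lambda^2$. Put $J_{rl}=\{k\in J_r:L_k=l\}$ and
$$\mathcal G_r=\{B_{J_{rl}}B_{J_{rl}}^T\succeq(c_0/16)I\text{ for }l=1,\dots,9\},\qquad\theta=\sum_{r=1}^3\Pr(\mathcal G_r^c\mid B).$$
A fourth moment bound gives $\Pr\{w_j(J_{rl})<c_0/8\}\le C\lambda^4$. The labels are independent of $B$, so Lemma 1(b) yields
$$\mathrm E\theta\le C\delta^4.\tag{17}$$

On $\mathcal G_r$, the matrix $B$ has a right inverse $U$, supported on the rows in $J_{rl}$, with $\|U\|\le C$. Let $\xi_k=-(\rho_k'/\rho_k)(x_k)$ for $k\in J_{rl}$, and $\xi_k=0$ otherwise. Condition on $B$, the labels and the coordinates outside $J_{rl}$. For smooth $\Psi$ and a fixed vector $y$, integration by parts gives
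$$\mathrm E\{(Uy)^T\nabla\Psi(x)\}=\mathrm E\{\Psi(x)\,\xi^TUy\},\qquad\mathrm E(\xi^TUy)^2\le C|y|^2.\tag{18}$$
Call a random vector *regular* if it has a smooth density with Fisher information matrix at most $CI$. By (18), $B_{J_{rl}}x_{J_{rl}}$ is conditionally regular on $\mathcal G_r$. A normal vector with covariance at least $cI$ is a sum of nine independent regular vectors.

**Lemma 2.** *Fix $B$, $J$ and $0<\eta\le1$ with $|\Theta_J|\le\eta$, $\Delta\le\eta^4$ and $s_6\le\eta^2$. Let $R$ be independent of $(x_J,g_J)$ and be a sum of independent vectors, nine of which are regular. For measurable $|f|\le1$, put $\tilde f(w)=\mathrm Ef(w+R)$, $W_0=B_Jx_J$, $W_1=B_Jg_J$ and $\nu^2=\mathrm Ef^2(W_1+R)$. Then*

*(a) $\mathrm Ef^2(W_0+R)\le C(\nu^2+\eta^2)$;*

*(b) $|\mathrm E\nabla^3\tilde f(W_0)-\mathrm E\nabla^3\tilde f(W_1)|\le C\eta(\nu+\eta)$;*

*(c) $|\mathrm E\tilde f(W_0)-\mathrm E\tilde f(W_1)-\frac16\langle\Theta_J,\mathrm E\nabla^3\tilde f(W_1)\rangle|\le C\eta^2(\nu+\eta)$.*

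*Proof.* Let $S_1,\dots,S_9$ be the negative scores of the regular summands, and let $\mathcal N(w)^2=\mathrm Ef^2(w+R)$. Placing one derivative on each summand gives $\nabla^j\tilde f(w)=\mathrm E\{f(w+R)S_1\otimes\dots\otimes S_j\}$. The scores are independent with bounded covariance matrices, so the Cauchy–Schwarz inequality gives
$$|\nabla^j\tilde f(w)|\le C\mathcal N(w),\qquad1\le j\le9.\tag{19}$$
Since $f^4\le f^2$, the same bound holds for the derivatives of $\mathcal N^2$. In particular, $\mathcal N$ is $C$-Lipschitz.

Let $x_k^t$ equal $g_k$ with probability $t$ and $x_k$ otherwise, independently over $k$. Put $W_t=B_Jx_J^t$ and $\nu_t^2=\mathrm E\mathcal N(W_t)^2$. Let $F$ be any function with $|\nabla^jF|\le C\mathcal N$ for $3\le j\le6$, and let $\varphi_k(y)=\mathrm EF(W_t-x_k^tB_k+yB_k)$. Then
$$\frac d{dt}\mathrm EF(W_t)=\sum_{k\in J}\{\mathrm E\varphi_k(g_k)-\mathrm E\varphi_k(x_k)\},\qquad|\varphi_k^{(6)}(y)|\le C|B_k|^6\{\nu_t+(1+|y|)|B_k|\}.$$

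There are bounded numbers $c_{k3}=-\gamma_k/6$, $c_{k4}$ and $c_{k5}$ such that
$$\mathrm E\varphi(g_k)-\mathrm E\varphi(x_k)=\sum_{s=3}^5c_{ks}\mathrm E\varphi^{(s)}(x_k^t)$$
for all polynomials $\varphi$ of degree at most five. They are found by taking $\varphi=y^3,y^4,y^5$ in turn. By Taylor's theorem, this identity holds for $\varphi_k$ with error at most $C(|B_k|^6\nu_t+|B_k|^7)$.

Now $\mathrm E\varphi_k^{(s)}(x_k^t)=\langle\mathrm E\nabla^sF(W_t),B_k^{\otimes s}\rangle$. For $s=4,5$ we have $|\sum_kc_{ks}B_k^{\otimes s}|^2\le C\Delta$, because $|B_k^TB_{k'}|\le1$. Also $s_7\le(s_6\Delta)^{1/2}\le\eta^3$. Therefore
$$\Big|\frac d{dt}\mathrm EF(W_t)+\frac16\langle\Theta_J,\mathrm E\nabla^3F(W_t)\rangle\Big|\le C\eta^2(\nu_t+\eta).\tag{20}$$

Taking $F=\mathcal N^2$ gives $|d\nu_t^2/dt|\le C(\nu_t^2+\eta^2)$. By Gronwall's inequality, $\nu_t\le C(\nu+\eta)$ for all $t$, which proves (a). Taking for $F$ the inner product of $\nabla^3\tilde f$ with a unit tensor proves (b), with any $W_t$ in place of $W_0$. Taking $F=\tilde f$ and using this form of (b) proves (c). □

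Let $V=BB^T$, and let $V^0$ be $V$ with its diagonal entries replaced by 1. For a symmetric matrix $M$, define
$$D_f(M)=\nabla_w^3\,\mathrm Ef(w+W)\big|_{w=0},\qquad W\sim N(0,M),$$
if $\|M-I\|\le1/2$, and $D_f(M)=0$ otherwise. In the first case, orthogonality of Hermite polynomials gives
$$|D_f(M)|\le\sqrt6\,\|M^{-1}\|^{3/2}\{\mathrm Ef^2(W)\}^{1/2}.\tag{21}$$

**Lemma 3.** *There is a function $\eta=\eta(B)\ge|\Theta|$ with $\mathrm E\eta^4\le C\delta^4$ such that the following holds given $B$. For every $|f|\le1$, with $\nu_B^2=\mathrm Ef^2(Bg)$,*
$$\big|\mathrm Ef(Bx)-\mathrm Ef(Bg)-\tfrac16\langle\Theta,D_f(V)\rangle\big|\le C\eta^2(\nu_B+\eta),\tag{22}$$
$$|D_f(V)-D_f(V^0)|\le C\eta(\nu_B+\eta),\qquad|D_f(V^0)|\le C(\nu_B+\eta).\tag{23}$$
*In particular, $H(Bx,Bg)\le C\eta$.*

*Proof.* All the inequalities are trivial when $\eta\ge1$. If $\delta$ is not small, take $\eta=1+|\Theta|$. Otherwise let $J=J_1\cup J_2$ and
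$$\eta=|\Theta_J|+|\Theta_{J_3}|+\Delta^{1/4}+s_6^{1/2}+\theta^{1/4}+|V-V^0|+\mathbf1\{\|V-I\|\vee\|V^0-I\|>1/2\}.$$
Lemma 1 and (17) give the moment bound. Suppose $\eta<1$. Then $\mathcal G_1$ has positive conditional probability, so $B_JB_J^T\succeq cI$. Put $\hat f(w)=\mathrm Ef(w+B_Jg_J)$ and $R=B_{J_3}x_{J_3}$.

Condition on the labels in $J_3$, and apply Lemma 2(c) on $\mathcal G_3$. The tensor $\mathrm E\nabla^3\tilde f(B_Jg_J)$ equals $\mathrm E\nabla^3\hat f(R)$, since both are the third derivative at zero of $w\mapsto\mathrm Ef(w+B_Jg_J+R)$. Average over the labels, noting that $\mathcal G_3^c$ contributes at most $C\theta\le C\eta^4$. We obtain
$$\big|\mathrm Ef(Bx)-\mathrm E\hat f(R)-\tfrac16\langle\Theta_J,\mathrm E\nabla^3\hat f(R)\rangle\big|\le C\eta^2\big[\{\mathrm Ef^2(B_Jg_J+R)\}^{1/2}+\eta\big].$$
Now apply all three parts of Lemma 2 to the set $J_3$, with $B_Jg_J$ as the smoothing vector. This gives (22).

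For (23), let $V_t$ run along the segment from $V$ to $V^0$, and let $\nu_t^2$ be the mean of $f^2$ under $N(0,V_t)$. The heat equation and (19) give
$$|d\nu_t^2/dt|+|dD_f(V_t)/dt|\le C|V-V^0|\nu_t.$$
Hence $\nu_t\le\nu_B+C\eta$, and (23) follows.

Finally, apply (22) to the function in (11). This gives $H^2\le C\eta H+C\eta^3$, so $H\le C\eta$. □

The next lemma handles the diagonal. It uses Stein kernels in the manner of Chatterjee (2009), while holding $Bx$ fixed.

**Lemma 4.** *Assume (7). Let $\zeta\sim N(0,v)$ be independent of everything else, where $v=\mathrm{Var}\,q$. Let $H_B$ be the Hellinger distance between $(Bx,q)$ and $(Bx,\zeta)$ given $B$. Then $\mathrm EH_B^2\le C\delta^2$.*

*Proof.* We may assume that $\delta$ is small. By (6),
$$v=\sum_kA_{kk}^2\mathrm{Var}(x_k^2)+2\sum_{k\ne l}A_{kl}^2\in[c,C].$$
Put $a_k^2=(A^2)_{kk}$ and $\tau_{sk}=\tau_s(x_k)$.

*Step 1: a Stein kernel for $q$.* The variable $q$ is a sum of terms $A_{kk}(x_k^2-1)$ and $A_{kl}x_kx_l$, $k\ne l$. Associate with these the vector fields $A_{kk}\tau_{2k}e_k$ and $A_{kl}x_l\tau_{1k}e_k$, where $e_k$ is a coordinate vector. Assign each term to some $r$ such that $J_r$ contains none of its indices. Let $q_r$ and $Y_r$ be the sums of the terms and fields assigned to $r$.

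By (7) and Fubini's theorem, conditionally on the coordinates and labels in $J_r$,
$$\mathrm E(q_r\Psi)=\mathrm E(Y_r^T\nabla\Psi)\tag{24}$$
for smooth $\Psi$ whose gradient grows at most linearly. The $k$th coordinate of $Y_r$ has $L^4$ norm at most $Ca_k$, so $\mathrm E|Y_r|^4\le C$. Likewise $\mathrm E|\nabla q|^4\le C$.

Let $\tau=\sum_rY_r^T\nabla q$. By (24), $\mathrm E\tau=v$. With $\ell_k=\sum_{l\ne k}A_{kl}x_l$,
$$\tau=2\sum_kt_k,\qquad t_k=(A_{kk}\tau_{2k}+\tau_{1k}\ell_k)(A_{kk}x_k+\ell_k),\qquad\|t_k\|_2\le Ca_k^2.$$
As a function of $x_l$, the sum $\sum_{k\ne l}t_k$ is quadratic. Its second derivative $2\sum_{k\ne l}\tau_{1k}A_{kl}^2$ has $L^2$ norm at most $Ca_l^2$. Its first derivative is $(\tilde Ay)_l$, where $\tilde A$ is the off-diagonal part of $A$ and
$$y_k=A_{kk}(\tau_{2k}+\tau_{1k}x_k)+2\tau_{1k}\ell_k.$$
Since $\|\tilde A\|\le2\lambda$ and $\mathrm E|y|^2\le C$, the Efron–Stein inequality and (16) give $\mathrm{Var}\,\tau\le C\lambda^2$.

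*Step 2: the Stein equation.* Fix $B$. Let $f(w,t)$ be smooth and compactly supported with $|f|\le1$, and put $\nu^2=\mathrm Ef^2(Bx,\zeta)$. Let $\psi$ be the bounded solution of
$$v\psi_t(w,t)-t\psi(w,t)=f(w,t)-\mathrm Ef(w,\zeta).$$
Then $|\psi|+|\psi_t|\le C$ (Chen et al., 2011, Lemma 2.4), and $\nabla_w\psi$ is bounded. At $t=\zeta$, Gaussian integration by parts gives $\mathrm E(v\psi_t-\zeta\psi)^2=v^2\mathrm E\psi_t^2+v\mathrm E\psi^2$. Together with (12), this yields
$$\|\psi(Bx,q)\|_2+\|\psi_t(Bx,q)\|_2\le C(\nu+H_B).\tag{25}$$

From now on, evaluate $\psi$ and its derivatives at $(Bx,q)$. By (24),
$$\mathrm E(\mathbf1_{\mathcal G_r}q_r\psi)=\mathrm E(\mathbf1_{\mathcal G_r}\psi_tY_r^T\nabla q)+\mathrm E\{\mathbf1_{\mathcal G_r}(BY_r)^T\nabla_w\psi\}.$$
The vector $BY_r$ does not depend on the coordinates in $J_r$. Hence, by (18), the last term equals
$$\mathrm E\big\{\mathbf1_{\mathcal G_r}(\psi\,\xi-\psi_t\nabla q)^TUBY_r\big\}.$$
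By (18) and (25), its absolute value is at most $C(\nu+H_B)\kappa_r$, where
$$\kappa_r^2=\mathrm E\{(1+|\nabla q|^2)|BY_r|^2\mid B\}.$$

The event $\mathcal G_r$ is independent of $(q_r,Y_r)$. Also $|\nabla q|^2\le C+C(|Ax|^2-1)^2$ and $\mathrm E(|Ax|^2-1)^2\le C\lambda^2$. Thus
$$\mathrm E\{\mathbf1_{\mathcal G_r^c}(|q_r|+|Y_r||\nabla q|)\}\le C(\theta+\lambda^2).$$
Summing over $r$ and using Step 1, we get
$$|\mathrm Ef(Bx,q)-\mathrm Ef(Bx,\zeta)|=|\mathrm E(v\psi_t-q\psi)|\le C(\nu+H_B)\Big(\lambda+\sum_r\kappa_r\Big)+C(\theta+\lambda^2).$$

By approximation in $L^2$ of both laws, this holds for all measurable $|f|\le1$. Then (11) gives $H_B^2\le C(\lambda^2+\theta+\sum_r\kappa_r^2)$. Finally, $B$ is independent of $x$ and $\mathrm EB^TB\preceq\delta^2I$, so $\mathrm E\kappa_r^2\le C\delta^2$. □

When $n\lambda\asymp1$, the entries of $\Theta$ with distinct indices can contribute as much to (22) as the diagonal entries. The next two lemmas show that a test based on $G^-$ cannot use them. The averaging of leverage scores in Lemma 5 follows Cohen et al. (2015).

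**Lemma 5.** *For every fixed matrix $M$ with $m$ columns, $\mathrm E|\mathrm E(x\mid Mx)|^2\le C\,\mathrm{rank}M$.*

*Proof.* Let $J=\{l:L_l=1\}$ and
$$t_k=\min\{|y|^2:M_{J\setminus\{k\}}y=M_k\},$$
with $t_k=\infty$ if there is no such $y$. Condition on the labels $L_l$, $l\ne k$, and on the coordinates outside $J\cup\{k\}$. These are independent of $x_k$, and revealing them can only increase the mean square of the conditional expectation.

Suppose $0<t_k<\infty$. Given $x_k=s$, the vector $Mx$ has a density $r_s$ on an affine space that does not depend on $s$. A change of $s$ can be reproduced by shifting the smooth coordinates along $y$. Hence $H^2(r_s,r_{s'})\le C(s-s')^2t_k$.

Let $\bar r=\mathrm Er_{x_k}$. Since $\mathrm Ex_k=0$, the Cauchy–Schwarz inequality gives, pointwise,
$$\{\mathrm E(x_kr_{x_k})\}^2=[\mathrm E\{x_k(r_{x_k}-\bar r)\}]^2\le4\bar r\,\mathrm E\{x_k^2(\sqrt{r_{x_k}}-\sqrt{\bar r})^2\}.$$
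Divide by $\bar r$, integrate, and use the convexity of $H^2$. The mean square of the conditional expectation of $x_k$ is then at most $Ct_k$. It is always at most 1, and it vanishes if $t_k=0$. Therefore
$$\mathrm E\{\mathrm E(x_k\mid Mx)^2\}\le C\,\mathrm E\frac{t_k}{1+t_k}.$$

For $k\in J$, the ratio $t_k/(1+t_k)$ is the $k$th diagonal entry of the projection onto the row space of $M_J$. Since $t_k$ is independent of $L_k$,
$$c_0\sum_k\mathrm E\frac{t_k}{1+t_k}=\mathrm E\,\mathrm{rank}M_J\le\mathrm{rank}M.\qquad\square$$

In Lemmas 6 and 7 the data are iid and $\mathrm{tr}\Sigma^2=1$, so $G_{ij}=Z_i^TAZ_j$ and $b_j=AZ_j$. Put $h_{ij}=G_{ij}^3-3G_{ij}$. Whatever the size of $n\lambda$,
$$\|h_{12}\|_4\le C,\quad\mathrm E(h_{12}\mid Z_1)=\Theta_{111},\quad\|\Theta_{111}\|_4\le C\lambda,\quad\mathrm E\Theta_{111}=\beta=\sum_{k,l}\gamma_k\gamma_lA_{kl}^3.\tag{26}$$
The Schur product theorem gives $\beta\ge0$.

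**Lemma 6.** *Write $\Theta=\beta\sum_je_j^{\otimes3}+\Theta'+\Theta''$, where $\Theta'$ consists of the entries with three distinct indices. Let $\mathcal F$ be generated by $V^0$ and the $G_{ij}$ with $1\le j<i\le N$. Then*
$$\mathrm E|\Theta''|^2\le CN^2\lambda^4,\qquad\mathrm E|\mathrm E(\Theta'\mid\mathcal F)|^2\le C\lambda^{4/3}.$$

*Proof.* The gradient of $\Theta_{111}=\sum_k\gamma_k(AZ_1)_k^3$ with respect to $Z_1$ has mean square at most $C\lambda^2\sum_k\mathrm Eb_{1k}^4\le C\lambda^4$. Its second and third derivatives in the $l$th coordinate have $L^2$ norm at most $C\lambda a_{1l}^2$. By the Efron–Stein inequality and (16), $\mathrm{Var}\,\Theta_{111}\le C\lambda^4$. With Lemma 1(a), this proves the first bound.

Fix $i$. Let $\mathcal F_i$ be generated by the variables $Z_j$, $Z_j^TAZ_i$ and $Z_j^TA^2Z_i$ for $j\le N$, $j\ne i$. Then $\mathcal F\subset\mathcal F_i$. By Lemma 5, $\hat Z_i=\mathrm E(Z_i\mid\mathcal F_i)$ satisfies $\mathrm E(|\hat Z_i|^2\mid Z_j,j\ne i)\le CN$.

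Let $M$ be the Gram matrix of the vectors $b_j\circ b_l$, indexed by the pairs $j<l$ that avoid $i$. Since $\Theta_{ijl}=\sum_k\gamma_k(AZ_i)_k(b_j\circ b_l)_k$,
$$\sum_{j,l}\mathrm E(\Theta'_{ijl}\mid\mathcal F_i)^2\le C\lambda^2|\hat Z_i|^2\|M\|.\tag{27}$$

A diagonal entry of $M$ has $L^3$ norm at most $C\lambda^2$. An off-diagonal entry is linear in some $Z_j$. Conditioning on the other vectors bounds its $L^3$ norm by $C\lambda(\sum_ka_{1k}^6)^{1/2}\le C\lambda^3$. A term of $\mathrm{tr}M^3$ with three disjoint pairs has expectation $\mathrm{tr}\{(A^2\circ A^2)^3\}\le\lambda^{10}$, because $A^2\circ A^2$ has norm at most $\lambda^4$ and trace at most $\lambda^2$. Hence
$$\mathrm E\|M\|^3\le\mathrm E\,\mathrm{tr}M^3\le C(N^2\lambda^6+N^4\lambda^8+N^5\lambda^9+N^6\lambda^{10})\le C\lambda^4.$$
Take expectations in (27), sum over $i$, and use Jensen's inequality. The resulting bound is $CN^2\lambda^2\lambda^{4/3}\le C\lambda^{4/3}$. □

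**Lemma 7.** *Let $n\to\infty$ with $N\lambda\le K$. Then $\mathrm Eh_{12}^2\to6$ and*
$$\frac{T^*-\binom n2\beta}{\sqrt3\,n}\xrightarrow{\mathcal L}N(0,1).$$
*Given the data, the law of $\sum_{j<i}\epsilon_i\epsilon_jh_{ij}/(\sqrt3\,n)$ tends to $N(0,1)$ in probability.*

*Proof.* As $\lambda\to0$, the vectors $b_1,b_3$ become orthonormal and $\sum_k(|b_{1k}|^3+|b_{3k}|^3)\to0$, in probability. By Lyapunov's theorem given $Z_1,Z_3$, the vector $(G_{12},G_{23},G_{34},G_{41})$ tends to $N(0,I_4)$. The products $h_{12}h_{34}$ and $h_{23}h_{41}$ are bounded in $L^4$. Uniform integrability therefore gives
$$\mathrm Eh_{12}^2\to6,\qquad\mathrm E(h_{12}h_{23}h_{34}h_{41})\to0.\tag{28}$$

By (26), the linear part of the Hoeffding decomposition of $T^*$ has variance $O(n^3\lambda^2)=o(n^2)$. The degenerate kernel $h^0$ differs from $h$ by $O(\lambda)$ in $L^4$. Theorem 1 of Hall (1984) states that $\sum_{j<i}h^0_{ij}$, divided by its standard deviation, is asymptotically standard normal if
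$$\mathrm E(h^0_{12}h^0_{23}h^0_{34}h^0_{41})+n^{-1}\mathrm E(h^0_{12})^4=o\big[\{\mathrm E(h^0_{12})^2\}^2\big].$$
This condition follows from (28).

For the conditional law we use Proposition 1 of Wang and Xu's manuscript; see also de Jong (1987). It states that the standardized Rademacher form is asymptotically normal if
$$\sum_{j<k}\Big(\sum_{i>k}h_{ij}h_{ik}\Big)^2+\sum_{j<i}h_{ij}^4+\sum_{j<k<i}h_{ij}^2h_{ik}^2=o\Big\{\Big(\sum_{j<i}h_{ij}^2\Big)^2\Big\}.$$
The left side has mean $o(n^4)$ by (28), and $\sum_{j<i}h_{ij}^2/(3n^2)\to1$ in probability by Chebyshev's inequality. Passing to almost surely convergent subsequences finishes the proof. □

**Proof of Theorem 1.** We may assume $n\lambda\le1$. Let $P$ be the law of $G^-$, and let $\pi_i$ change the signs of the off-diagonal entries in row and column $i$. Let $Q_i$ be the law obtained on replacing $Bx$ by $Bg$ in that row and column.

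The law $Q_i$ is invariant under $\pi_i$. By Lemma 3 and convexity, $H^2(P,Q_i)\le Cn\lambda^2$. Therefore
$$H^2(P,\pi_iP)\le Cn\lambda^2.\tag{29}$$
By (14), $H(P,\pi P)\le Cn\lambda$ for every sign change $\pi$. The average $\bar P$ is thus within $Cn\lambda$ of $P$ in total variation, and $\mathrm E_{\bar P}\phi\le\alpha$ by (4).

For $G$, replace $(Bx,q)$ by $(Bg,\zeta)$ and use Lemma 4 as well. □

**Proof of Theorem 2.** Scale the data so that $\mathrm{tr}\Sigma^2=1$. It suffices to argue along subsequences.

Suppose first that $n\lambda\to\infty$ and $\beta/\lambda$ is bounded away from zero. By (26), $T^*$ has mean $\binom n2\beta$ and variance $O(n^2+n^3\lambda^2)=o(n^4\beta^2)$. Its randomization distribution has mean zero and variance $\sum_{j<i}h_{ij}^2=O_P(n^2)$. Its p-value therefore tends to zero in probability, and both sides of (10) tend to 1.

Otherwise, after enlarging $K$, we may assume $n\lambda\le K$ and $n\beta/\sqrt{12}\to\sigma<\infty$. By Lemma 7, the test based on $T^*$ has limiting level $\Phi(\Phi^{-1}(\alpha)+\sigma)$. It remains to show that no test does worse. With $P$, $\bar P$ and $\pi_i$ as in the preceding proof, put
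$$L=\frac{dP}{d\bar P},\qquad f_i=\frac{L-L^{\pi_i}}{L+L^{\pi_i}},\qquad k_i=\frac\beta6\sum_{j\ne i}h_{ij},\qquad S=\frac\beta6T^*,$$
where $0/0=0$. Every integrable $u$ with $u^{\pi_i}=-u$ satisfies
$$\mathrm E_Pu=\mathrm E_P(f_iu).\tag{30}$$

*Step 1: one sign.* We show that
$$\mathrm E_P(f_i-k_i)^2=o(1/n).\tag{31}$$
The left side does not depend on $i$, so take $i=n$. Given the first $N$ observations, regard $f=f_n$ as an odd function of the last row. Let $\nu^2=\mathrm E_{Q_n}f^2=\mathrm E\nu_B^2$. By (11), (12) and (29), $\nu\le C\delta=O(n^{-1/2})$.

The function $f^2$ is even, so $D_{f^2}=0$. Applying (22) to $f^2$ and to $f$ gives
$$\mathrm E_Pf^2=\nu^2+O(\delta^3),\qquad\mathrm E_Pf=\tfrac16\mathrm E\langle\Theta,D_f(V)\rangle+O(\delta^3).\tag{32}$$
We treat the three parts of $\Theta$ in Lemma 6 separately.

* The contribution of $\Theta''$ is $O(N\lambda^2\nu)=o(1/n)$.
* For $\Theta'$, (23) allows us to replace $D_f(V)$ by $D_f(V^0)$ at a cost of $O(\delta^3)$. The latter tensor is $\mathcal F$-measurable, so Lemma 6 bounds what remains by $O(\lambda^{2/3}\delta)=o(1/n)$.
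* By Lemma 1(b), $\|V-I\|\to0$ in probability. Hence (21) and the Cauchy–Schwarz inequality give $\mathrm E|D_f(V)|\le\{\sqrt6+o(1)\}\nu$. The diagonal part thus contributes at most $\beta\sqrt{N/6}\,\nu+o(1/n)$.

By (30), $\mathrm E_Pf=\mathrm E_Pf^2$. So (32) gives $\nu^2\le\beta\sqrt{N/6}\,\nu+o(1/n)$, and therefore
$$\mathrm E_Pf^2\le N\beta^2/6+o(1/n).$$
On the other hand, (30) gives $\mathrm E_P(fk_n)=\mathrm E_Pk_n=N\beta^2/6$. Conditioning on $Z_n$ and using (26) and (28),
$$\mathrm E_Pk_n^2=N\beta^2/6+o(1/n),\qquad\mathrm E_Pk_n^4=O(n^{-2}).\tag{33}$$
Expanding the square now proves (31).

*Step 2: all signs.* Fix $M>2$, and let $[s]$ be $s$ truncated to $[-M,M]$. Put $\omega(s)=e^{-[s]/2}$ and $u=\sqrt L\,\omega(S)$. Norms below are taken under $\bar P$. Since $S^{\pi_i}=S-2k_i$,
$$\|u-u^{\pi_i}\|_2^2=\mathrm E_P\big\{\sqrt{1+f_i}\,\omega(S)-\sqrt{1-f_i}\,\omega(S-2k_i)\big\}^2.$$
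The expression in braces is always at most $Ce^{M/2}(|f_i|+|k_i|)$ in absolute value. If $|k_i|\le1$ and $|S|\le M-2$, it equals $\omega(S)\{f_i-k_i+O(f_i^2+k_i^2)\}$. In all cases it is therefore bounded by
$$Ce^{M/2}\big(|f_i-k_i|+k_i^2+|k_i|\mathbf1\{|S|>M-2\}\big).$$
Using (13), (31) and (33), and then dividing by $\omega(S)\ge e^{-M/2}$, we obtain
$$\|\sqrt L-\bar u\,e^{[S]/2}\|_2^2\le Ce^{2M}\big\{P(|S|>M-2)^{1/2}+o(1)\big\}.$$

By Lemma 7, $S$ tends to $N(\sigma^2,\sigma^2)$ under $P$. The right side therefore vanishes if $n\to\infty$ and then $M\to\infty$. In this iterated limit,
$$\|L-\bar u^2e^{[S]}\|_1\to0.$$
Let $\chi$ be the average of $e^{[S]}$ over all sign changes. The average of $L$ is 1, so $\|1-\bar u^2\chi\|_1\to0$. Since $\|\bar u^2e^{[S]}-e^{[S]}/\chi\|_1=\|\bar u^2\chi-1\|_1$, it follows that
$$\|L-e^{[S]}/\chi\|_1\to0.$$

Let $\zeta$ be standard normal. By the second part of Lemma 7, $S$ tends in law to $\sigma\zeta$ under $\bar P$, and $\chi\to\mathrm Ee^{[\sigma\zeta]}$ in probability for fixed $M$. Every sign-flip test satisfies $\mathrm E_P\phi\le t\alpha+\mathrm E_{\bar P}(L-t)_+$ for all $t\ge0$. Consequently
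$$\limsup\alpha_{\rm off}\le t\alpha+\mathrm E\big(e^{\sigma\zeta-\sigma^2/2}-t\big)_+.$$
For $t=\exp\{\sigma\Phi^{-1}(1-\alpha)-\sigma^2/2\}$, the right side equals $\Phi(\Phi^{-1}(\alpha)+\sigma)$. □

**Proof of Corollary 1.** The eigenvalues of $A$ lie between $1/(K\sqrt p)$ and $K/\sqrt p$. By the Schur product theorem, $A\circ A\circ A\succeq\lambda_{\min}(A)^3I$. Hence (26) gives
$$\gamma^2K^{-3}p^{-1/2}\le\beta\le C\lambda\le Cp^{-1/2}.$$
The claims follow from Theorems 1 and 2. □

**Proof of Theorem 3.** By translation invariance, take $\mu=0$. We may assume $n\lambda\le1$. Let $P$ be the law of $G^-$ in case (a) and of $G$ in case (b).

Given the other observations, Lemmas 3 and 4 approximate row $i$ by a normal vector. Its off-diagonal part has covariance $(X_j^T\Sigma X_l)_{j,l\ne i}$. In case (b), its diagonal entry is independent of that part, with mean $\mathrm{tr}\Sigma$ and variance $\mathrm{Var}|X_i|^2$.

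This normal law is the same whichever of the $n$ distributions is assigned to observation $i$. Changing the distribution of one observation therefore moves $P$ by at most $C\sqrt n\lambda$ in Hellinger distance. A transposition amounts to two such changes.

Disjoint transpositions commute, so (14) gives $H(P,\pi P)\le Cn\lambda$ for every permutation $\pi$ that is an involution. Every permutation is a product of two involutions, so the same bound holds for all $\pi$ with a doubled constant. Averaging over $\pi$ completes the proof. □

## References

Andreella, A., Finos, L., 2026. Sign-flipping score tests for fixed effects in multivariate clustered data. arXiv:2604.27907.

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Bally, V., Caramellino, L., 2016. Asymptotic development for the CLT in total variation distance. Bernoulli 22, 2442–2485.

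Brennan, M., Bresler, G., Huang, B., 2022. Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. arXiv:2206.14896.

Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z., 2016. Testing for high-dimensional geometry in random graphs. Random Structures & Algorithms 49, 503–532.

Bubeck, S., Ganguly, S., 2018. Entropic CLT and phase transition in high-dimensional Wishart matrices. International Mathematics Research Notices 2018, 588–606.

Canay, I.A., Romano, J.P., Shaikh, A.M., 2017. Randomization tests under an approximate symmetry assumption. Econometrica 85, 1013–1030.

Chatterjee, S., 2009. Fluctuations of eigenvalues and second order Poincaré inequalities. Probability Theory and Related Fields 143, 1–40.

Chen, L.H.Y., Goldstein, L., Shao, Q.M., 2011. Normal Approximation by Stein's Method. Springer.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics 38, 808–835.

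Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A., 2015. Uniform sampling for matrix approximation. Innovations in Theoretical Computer Science, 181–190.

de Jong, P., 1987. A central limit theorem for generalized quadratic forms. Probability Theory and Related Fields 75, 261–277.

Enflo, P., 1969. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Arkiv för Matematik 8, 103–105.

Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. Journal of Multivariate Analysis 14, 1–16.

Jiang, T., Li, D., 2015. Approximation of rectangular beta-Laguerre ensembles and large deviations. Journal of Theoretical Probability 28, 804–847.

Kashlak, A.B., 2022. Asymptotic symmetry and group invariance for randomization. arXiv:2211.00144.

Lehmann, E.L., Romano, J.P., 2005. Testing Statistical Hypotheses, 3rd ed. Springer.

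Mardia, K.V., 1970. Measures of multivariate skewness and kurtosis with applications. Biometrika 57, 519–530.

Romano, J.P., 1990. On the behavior of randomization tests without a group invariance assumption. Journal of the American Statistical Association 85, 686–692.

Wang, L., Peng, B., Li, R., 2015. A high-dimensional nonparametric multivariate test for mean vector. Journal of the American Statistical Association 110, 1658–1669.

Wang, R., Xu, W., 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109, 1117–1132.

Wang, R., Xu, X. A randomization test for mean vector in high dimension. Manuscript, Beijing Institute of Technology.

Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications 5, 302–305.
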